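# A Hexagon and Two Triangles Suffice for the Pooling Expressivity Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sbicego, Dong and Thanou recently showed that a pooling-based Graph Neural Network (GNN) becomes more expressive when it passes messages inside its clusters, and more expressive again when the clusters are padded with their boundary nodes. Their proof uses two pairs of eight-node graphs and separates the second pair by two rounds of color refinement on marked subgraphs. We obtain both separations from a single pair, the hexagon and two disjoint triangles. The refinement argument is replaced by a node count: one padded cluster of the hexagon has five nodes, while every padded cluster of the triangles has six. This step needs no message passing and no node markings. The proof gives the full statements under the original assumptions, and no smaller graphs can witness either separation.

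## 1 Introduction

Message passing networks cannot distinguish more graphs than the Weisfeiler-Lehman test (1-WL) [2, 3]. Graph pooling can overcome this limit when its clusters depend on structure that 1-WL does not detect [6]. However, collapsing a cluster to one node may erase both its internal edges and the way it attaches to the rest of the graph.

Sbicego, Dong and Thanou [1] make this loss precise by comparing three architectures. Pool-GNN collapses clusters at once, IP-GNN first passes messages inside them, and PSA-GNN processes them as subgraphs, optionally padded, alongside the input graph. The main theoretical result of [1], stated there as Propositions 3 and 4, is that each architecture contains the previous one, strictly so for suitable clusters.

The containments follow by switching off layers, so the work lies in strictness. The proof in [1], which is the only one we know, uses a separate construction for each step. The first completes two paths, and two stars, to regular graphs by crossing edges that are left unspecified. The second joins two diamonds in two ways, marks core and boundary nodes, and follows their colors through two rounds of 1-WL. This note simplifies the argument as follows.

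- **One Pair for Both Separations (Section 3.2).** We split the hexagon and the two triangles into three clusters of two nodes. This separates IP-GNN from PSA-GNN. Merging two of the clusters separates Pool-GNN from IP-GNN.
- **Counting in Place of Refinement (Appendix A.2).** The padded subgraphs already differ in size, so the second separation holds for every choice of layers, including none. We also prove that, under our policy, the padded model with any injective readout keeps all distinctions made by IP-GNN. Strictness requires this, and the simulation in [1] covers only the unpadded model with a supergraph readout.
- **Sharpness (Appendix A.3).** Six nodes is the minimum possible, and the second separation disappears when padding is removed.

## 2 Background

**Notation.** Graphs are finite, simple and undirected. Each node $v$ has a feature $x_v$, which isomorphisms must preserve. Double braces denote multisets. A *message passing layer* is an update

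$$x_v' = f\big(x_v,\ \{\!\{x_u : u \text{ adjacent to } v\}\!\}\big). \tag{1}$$

An *architecture* is a family of networks, each a permutation-invariant function on graphs. A network *distinguishes* two graphs if its values on them differ.

**Definition 1 (Expressivity, after [1, 6]).** An architecture $\Theta$ is *at least as expressive as* an architecture $\Phi$ if, for each $\phi\in\Phi$, some $\theta\in\Theta$ distinguishes all pairs that $\phi$ distinguishes. It is *strictly more expressive* if, in addition, some pair is distinguished by a network in $\Theta$ and by no network in $\Phi$.

**Graph pooling.** We use the select–reduce–connect description of [4]. Selection partitions the nodes into clusters. The *pooled graph* has one node per cluster. Its feature $s_i$ is obtained by applying a reduction $\mathrm{Red}$ to the multiset of features in cluster $i$. The connection between two distinct clusters is determined by the number of edges between them. It may record this number or only whether it is positive.

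**Readouts.** A *readout* is an isomorphism-invariant function of the pooled graph. A *supergraph readout* runs a GNN on that graph, while a DeepSets-style readout ignores its edges. A readout is *injective* if its value determines the multiset $\{\!\{s_i\}\!\}$.

## 3 From Color Refinement to Counting Nodes

We first recall the architectures of [1], and then state the hierarchy and explain why it holds.

### 3.1 Policies and Architectures

**Definition 2 (Subgraph policies [1]).** A *policy* $\pi$ assigns to each graph a partition of its nodes, and hence the subgraphs induced by the clusters. The *padded policy* $\hat\pi$ adds to each subgraph all edges leaving its cluster, together with their outer endpoints. An optional *node marking* records which nodes were added.

**Pool-GNN** applies layers to the input graph, pools according to $\pi$, and applies a supergraph readout.

**IP-GNN** does the same, but applies further layers inside the induced subgraphs just before pooling.

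**PSA-GNN** keeps a feature matrix $\mathbf X_i$ for each subgraph, padded or not, initialized from the input. It repeats updates of the form

$$\mathbf X_i' = L^{\mathrm{sg}}(\mathbf A_i,\mathbf X_i) + \big(L^{\mathrm{graph}}(\mathbf A,\bar{\mathbf X})\big)_i . \tag{2}$$

Here $L^{\mathrm{sg}}$ and $L^{\mathrm{graph}}$ are message passing layers, and $\mathbf A_i$ and $\mathbf A$ are the adjacency matrices of subgraph $i$ and of the input graph. The matrix $\bar{\mathbf X}$ averages the copies of each node, and $(\cdot)_i$ restricts to the nodes of subgraph $i$. Finally, $\mathrm{Red}$ maps the rows of $\mathbf X_i$ to $s_i$, and a readout is applied.

### 3.2 The Expressivity Hierarchy

Let $G$ be the hexagon with nodes $1,\dots,6$ in cyclic order, and let $H$ consist of the triangles $\{1,2,3\}$ and $\{4,5,6\}$. Every node has feature $1$. Put

$$A=\{2,4\},\qquad B=\{1,5\},\qquad C=\{3,6\}.$$

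Table 1 lists all edges of both graphs.

| | between $A$ and $B$ | between $A$ and $C$ | between $B$ and $C$ |
|---|---|---|---|
| hexagon $G$ | 12, 45 | 23, 34 | 16, 56 |
| triangles $H$ | 12, 45 | 23, 46 | 13, 56 |

**Table 1: The separating pair.** In both graphs, $A$, $B$ and $C$ contain no edges, and any two of them are joined by two edges.

Both separations come from one difference: *node 6 of the hexagon has no neighbor in $A$, whereas in the triangles every node outside $A$ has one.* Inside the cluster $B\cup C$, this appears as a difference in degrees.

**Proposition 3 ([1, Proposition 3]).** Under every fixed partition, IP-GNN is at least as expressive as Pool-GNN. Under some partition, it is strictly more expressive.

With the three clusters $A,B,C$, all internal degrees are zero and IP-GNN no longer sees the difference. Padding reveals it again, because node 6 is missing from the padded subgraph of $A$ in the hexagon.

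**Proposition 4 ([1, Proposition 4]).**

1. Under every policy $\pi$, PSA-GNN with supergraph readout is at least as expressive as IP-GNN.
2. For some policy $\pi$, PSA-GNN under $\hat\pi$ with any injective readout is strictly more expressive than IP-GNN under $\pi$. This holds with or without node markings.

The version in [1] asks for suitable markings in part 2. Complete proofs are given in Appendix A.

## 4 Related Work

**Graph pooling.** Bianchi and Lachi [5] give conditions under which pooling preserves expressivity, and Lachi et al. [6] give conditions under which it increases expressivity. Gao et al. [8] already observe that degrees inside clusters can separate graphs that 1-WL cannot. Our closest source is [1]. We take from it the architectures, the statements, the two layer-by-layer simulations, and the idea of using regular graphs whose clusters differ in their internal degrees. The hexagon and two triangles are the textbook failure case of 1-WL. Our contribution is the partition of this pair, the resulting size argument, and the containment for the padded policy.

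**Higher-order graph modeling.** Update (2) descends from the DSS-GNN layer of Bevilacqua et al. [7]. He et al. [9] enlarge clusters by their neighborhoods in order to retain crossing edges, and Bar-Shalom et al. [10] analyze Subgraph GNNs built from a coarsening. Hevapathige and Wang [11] show that graphs with isomorphic clusters can differ in their boundary subgraphs. Our second separation is of a similar kind, but uses only the number of nodes adjacent to a cluster.

## 5 Conclusion

The hierarchy between Pool-GNN, IP-GNN and PSA-GNN is visible on a smallest pair of graphs that 1-WL fails to distinguish. One separation compares a degree and the other compares a number of nodes.

As in the proofs of [1], the separating partitions are chosen by hand. The propositions assert that such partitions exist, and we make no strictness claim for any particular clustering algorithm.

## Appendix A: Proofs

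**Assumptions.** We use the same ingredients as the proofs in [1]. Layers have the form (1), and can output zero, the unchanged feature, or the degree of a node. The reduction $\mathrm{Red}$ is injective on multisets, and a supergraph readout can be chosen injective.

We use one immediate consequence of (1).

> $(\ast)$ If all nodes of a $d$-regular graph have feature $x$, then after a layer they all have one common feature, which depends only on the layer, $x$ and $d$.

**From a partition to a policy.** A partition of $\{1,\dots,6\}$ defines a policy on all graphs. On a copy of $G$ or $H$, transfer the partition along any isomorphism. On every other graph, use a single cluster. Isomorphic inputs then give isomorphic partitioned graphs, so all networks are permutation-invariant.

### A.1 Proof of Proposition 3

**At least as expressive.** An IP-GNN whose within-cluster layers are the identity computes the corresponding Pool-GNN.

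**Strictly more expressive.** Use the partition $\{A,\ B\cup C\}$. Since $G$ and $H$ are 2-regular, $(\ast)$ shows that a Pool-GNN gives all twelve nodes the same feature before pooling. In both graphs, the clusters have sizes 2 and 4 and are joined by four edges. The pooled graphs therefore coincide, and no Pool-GNN distinguishes $G$ from $H$.

By Table 1, node 6 of $G$ has two neighbors in its own cluster, and no node of $H$ does. Hence the IP-GNN that computes within-cluster degrees and has an injective readout distinguishes them. ∎

### A.2 Proof of Proposition 4

**(1) At least as expressive.** Under $\pi$, each node has one copy. Update (2) is then a layer on the input graph when $L^{\mathrm{sg}}=0$, and a within-cluster layer when $L^{\mathrm{graph}}=0$. Thus PSA-GNN can run the layers of any IP-GNN in order, followed by the same reduction and supergraph readout.

**(2) Strictly more expressive with padding.** Let $\pi$ be the policy defined by $\{A,B,C\}$, and fix any injective readout for PSA-GNN.

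*IP-GNN does not distinguish $G$ from $H$.* Both graphs are 2-regular and all clusters are 0-regular. By $(\ast)$, all twelve nodes have the same feature before pooling. All clusters have two nodes, and any two clusters are joined by two edges. So the pooled graphs coincide.

*Padded PSA-GNN does.* Each cluster meets both triangles, so every padded subgraph of $H$ has six nodes. In $G$, the padded subgraph of $A$ has the five nodes $1,\dots,5$. Multisets of different sizes are different, so $\mathrm{Red}$ gives this subgraph a value that it gives to no subgraph of $H$. The readout therefore distinguishes $G$ from $H$, whatever the layers and markings are.

*No distinction is lost.* Given an IP-GNN $\phi$, let $\theta$ be the padded PSA-GNN with the layers and reduction from part (1) and the fixed readout. Markings, if present, are ignored. Suppose that $\theta(K)=\theta(K')$. Then $K$ and $K'$ have the same multiset $\{\!\{s_i\}\!\}$, and in particular the same number of clusters.

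- If they have three clusters, each is a copy of $G$ or $H$. Since $\theta$ distinguishes $G$ from $H$, the graphs $K$ and $K'$ are isomorphic.
- If they have one cluster, padding adds nothing, so $\theta$ and $\phi$ compute the same $s_1$. For both inputs, the pooled graph of $\phi$ is a single node with this feature.

In either case $\phi(K)=\phi(K')$. ∎

### A.3 Additional Remarks

The proofs above do not depend on these remarks.

**Padding causes the second separation.** Under the unpadded partition $\{A,B,C\}$, observation $(\ast)$ applies to both terms of (2). Hence no unpadded PSA-GNN distinguishes $G$ from $H$. The diamond pair of [1, Appendix A.2] does not isolate padding in this way. Only its first graph has a node of internal degree 2 whose neighbors all have internal degree 3. A within-cluster layer followed by a layer on the input graph detects this.

**One policy makes the whole chain strict.** Extend the policy of A.2 by giving the partition $\{A,\ B\cup C\}$ to the complements $\bar G$ (the prism) and $\bar H=K_{3,3}$. Both are 3-regular with four crossing edges, so Pool-GNN does not distinguish them. IP-GNN does, because node 3 of $\bar G$ has internal degree 3 and no node of $\bar H$ does. The padded subgraph of $A$ in $\bar G$ misses node 3, while both padded subgraphs of $\bar H$ have six nodes. The last step of A.2 thus gains a case with two clusters, which is handled exactly like the case with three.

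**Six nodes are necessary.** Suppose the layers can realize 1-WL, as GIN layers can [2]. With injective reduction and readout, Pool-GNN retains the multiset of node features. Under any policy it can therefore distinguish each pair that 1-WL distinguishes. It remains to recall why 1-WL identifies all graphs with at most five nodes, a folklore fact.

Two such graphs that 1-WL does not distinguish have stable color classes with matching features, sizes and neighbor counts. Each class induces a regular graph, and a regular graph on at most five nodes is determined by its order and degree. Choose an isomorphism on each class.

Between classes of coprime sizes $p$ and $q$, the number of edges is divisible by $pq$, so all or none of the possible edges are present. The only other possibility is a single pair of classes of size two, which may also be joined by a perfect matching. Swapping the two nodes of one class, if necessary, aligns the matchings. The two graphs are therefore isomorphic.
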